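# THE TAIL OF THE ACTIVATION DECIDES WHAT A STABLE RECURRENT NETWORK REMEMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous-time tanh recurrent neural network (RNN) with a special Hurwitz recurrent matrix has exponentially decaying step responses, and the same has been claimed for the sigmoid. We show that sigmoid RNNs instead slow down like $1/t$ and can retain their entire history. We then determine what they remember. For every continuous target that commutes with dilations of time, we compute the best approximation error, uniformly over all times. The answer depends only on the left tail of the activation. Light tails give constants, and heavy tails give affine functionals. Exponential tails give arbitrary functions of softmax attention patterns, plus linear combinations of log-partition functions. For statistical functionals we find the optimal error at every width, and diagonal networks achieve it. In particular, the running $k$-th cumulant needs exactly $k+1$ sigmoid neurons, while the running second moment cannot be approximated at any width.

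## 1 INTRODUCTION

The approximation theory of RNNs has largely been a theory of forgetting. Linear RNNs approximate a functional efficiently only if its memory decays exponentially (Li et al., 2021; 2022). The manuscript *The effects of nonlinearity on approximation capacity of recurrent neural networks* (Anonymous; hereafter "the source paper") takes this "curse of memory" to the model $\dot h=\sigma(Wh+Ux)$, with $\sigma=\tanh$ and a stable class of matrices $W$ that it calls special Hurwitz. Its Remark A.4 asserts that the argument extends to the sigmoid. Separately, it presents statistical functionals, which depend only on the distribution of the input values, as targets that tanh RNNs cannot universally approximate.

These two topics turn out to be connected. A sigmoid never vanishes, so a stable sigmoid RNN has no equilibrium and drifts into the left tail of its activation. There one neuron behaves like $\dot h=e^{-h+ux}$, whose solution is
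$$h_t=\log\Big(1+\int_0^te^{ux_s}ds\Big).$$
This neuron weights its whole past equally, and it computes a statistical functional. We therefore ask: **which functionals of the whole history can a stable RNN with a positive activation approximate for all time, and how does the answer depend on the activation?**

Our contributions are as follows.

1. Every special Hurwitz sigmoid RNN slows down exactly like $1/t$ under constant input. The claimed exponential decay is false (Theorem 4.1).
2. For dilation-invariant targets we find the best possible error. There are three regimes, according to the tail of the activation (Theorem 4.2).
3. For statistical functionals and exponential tails we find the best error at each width (Theorem 4.3).
    - The approximable polynomials in the moments are exactly the affine combinations of cumulants (Corollary 4.1).
    - The restriction comes from strict stability: allowing limits of special Hurwitz matrices makes the networks universal (Proposition 4.2).
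4. The sigmoid networks that achieve Theorems 4.2 and 4.3 tolerate weight errors of size $\delta$ for a time exponential in $1/\delta$ (Theorem 4.4).

**Organization.** Section 2 discusses earlier work, Section 3 sets up the problem, and Section 4 states the results. Appendix A contains the proofs.

## 2 RELATED WORK

The closest general result is the inverse theorem of Wang et al. (2024), by which stable approximation forces exponentially decaying memory. It concerns time-homogeneous targets and activations that are linear or tanh-like near a zero, so it excludes the sigmoid. Song (2026) shows that an algebraic memory kernel needs $\Theta(\log^2(1/\epsilon))$ linear states for forecast error $\epsilon$, and that uniformly contractive nonlinear recurrences have exponential memory envelopes. Our networks have a stable matrix but are not uniformly contractive.

Scale-free memory has previously been built in by design, through a bank of time constants (Shankar & Howard, 2013) or an explicit factor $1/t$ in a linear recurrence (Gu et al., 2020). Softmax attention with a fixed query is known to have a recurrent form (Feng et al., 2024). Furuya et al. (2024) encode sequences as measures on time and input space, as we do, and prove universality of Transformers. We are not aware of an earlier characterization of the dilation-invariant targets that an ordinary RNN can approximate.

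Several ingredients are borrowed. The Lyapunov function in Lemma A.1 is that of the source paper, in other coordinates. Lemma A.2 is the Lotka–Volterra argument of Goh (1977) and Takeuchi & Adachi (1980), with an error term. For symmetric matrices, Theorem 4.1 is essentially the logarithmic growth found by Soudry et al. (2018) for gradient descent on exponentially tailed losses. The last step of Proposition 4.2 follows the idea of Calafiore et al. (2020). That additivity under convolution singles out cumulants is classical; see Mattner (1999) and Mu et al. (2024). What is new here is that stability of the recurrent matrix forces this additivity, whatever the width and connectivity.

## 3 PROBLEM FORMULATION AND PRELIMINARIES

**The architecture.** An input is a measurable map $x:[0,\infty)\to Q=[-1,1]^d$. Like Li et al. (2021), and unlike the source paper, we neither bound its derivative nor require it to be eventually constant. The network of width $m$ is
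$$\dot h_t=\sigma(Wh_t+Ux_t),\qquad h_0=0,\qquad \hat y_t=c^\top h_t+b.\tag{1}$$
We write $u_i^\top$ for the rows of $U$.

The matrix $W$ is **special Hurwitz** if $W=DN$, where $D=\mathrm{diag}(D_i)$ is positive and $v^\top Nv\le-\alpha|v|^2$ for some $\alpha>0$ and all $v$. We do not require $N$ to be symmetric. Such a $W$ is invertible, and its principal submatrices are special Hurwitz. A block lower triangular matrix with special Hurwitz diagonal blocks is also special Hurwitz: multiply the $j$-th block of $D^{-1}$ by $\eta^{2j}$, with $\eta$ small.

A hidden bias amounts to a change of $h_0$. Our lower bounds do not use the value of $h_0$, so they cover that model too.

**Definition 3.1** *An activation $\sigma\in C^2(\mathbb R)$ is **admissible** if $\sigma(-\infty)=0$, $\sigma'$ is positive and bounded, and the following limits exist:*
$$\theta=\lim_{z\to-\infty}\frac{\sigma\sigma''}{(\sigma')^2}\in[1,2),\qquad \lambda=\lim_{z\to-\infty}\frac{\sigma'}{\sigma}\in[0,\infty].$$

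The first limit is the von Mises condition of extreme value theory. Since $(\sigma/\sigma')'\to1-\theta$, we have $\theta=1$ whenever $\lambda>0$. If $0<\lambda<\infty$, we replace $\sigma(z)$ by $\sigma(z/\lambda)$ and rescale $W$ and $U$. So only $\lambda\in\{0,1,\infty\}$ needs to be considered.

**Profiles.** A *profile* is a probability measure $\mu=dr\,\nu_r(d\xi)$ on $[0,1]\times Q$ whose first marginal is Lebesgue measure. The history of $x$ up to time $t$ has the profile $\mu_t[x]=dr\,\delta_{x_{rt}}$. General profiles describe rapidly oscillating inputs. A profile drives the network on $[0,t]$ through
$$\dot h_s=\int\sigma(Wh_s+U\xi)\,\nu_{s/t}(d\xi),$$
and we write $\hat F_t(\mu)$ for the output at time $t$.

We use three standard facts about relaxed controls (Warga, 1972). The space $\mathcal M$ of profiles is compact and metrizable under weak convergence. For each $t>0$, the profiles $\mu_t[x]$ of smooth inputs are dense in it. Each $\hat F_t$ is continuous. We write $\|\cdot\|$ for the supremum norm on $C(\mathcal M)$.

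**Targets.** A causal family $\{H_t\}$ is **scale-homogeneous** if $H_t(x)=H_1(s\mapsto x_{ts})$. This is the analogue of time-homogeneity, with dilations in place of shifts. If such a family is uniformly approximable even at the single time $t=1$, the facts above give $H_t(x)=F(\mu_t[x])$ for some $F\in C(\mathcal M)$. We therefore take $F$ as the target and define
$$R_m(F)=\inf\ \sup_{t\ge1}\sup_x|\hat y_t(x)-F(\mu_t[x])|=\inf\ \sup_{t\ge1}\|\hat F_t-F\|.$$
The infimum is over special Hurwitz networks of width at most $m$. Put $R_\infty=\inf_mR_m$.

Replacing $(W,c)$ by $(aW,ac)$, with $a>0$, replaces $\hat F_t$ by $\hat F_{at}$. Hence
$$R_m(F)=\inf\ \limsup_{t\to\infty}\|\hat F_t-F\|.\tag{2}$$

Following Martin & Mizel (1964) and the source paper, we call $F$ **statistical** if it depends only on the distribution $\nu=\int_0^1\nu_r\,dr$ of the input values. We then write $F(\nu)$.

## 4 MAIN RESULTS

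### 4.1 Stable sigmoid RNNs slow down like 1/t

For special Hurwitz $W$, there is a unique $p^*\in\mathbb R^m$ with
$$p^*\ge0,\qquad \mathbf 1+Wp^*\le0,\qquad p_i^*(\mathbf 1+Wp^*)_i=0\ \text{ for all }i.\tag{3}$$
Indeed, multiplying by $D^{-1}$ gives a linear complementarity problem with the positive definite matrix $-N$, and every such problem has exactly one solution (Cottle et al., 1992). Clearly $p^*\ne0$.

**Theorem 4.1 (Slowing down)** *Let $\sigma$ be admissible with $\lambda=1$, and let $W$ be special Hurwitz. Under every constant input, $t\,\dot h_t\to p^*$.*

The proof is in Appendix A.2.

**Remark 4.1** Exponential decay fails even when the output is bounded. Take the sigmoid with $W=-I_2$, $U=(1,0)^\top$, $c=(1,-1)^\top$, $b=0$ and $x\equiv1$. Then $h_1+e^{h_1-1}=t+e^{-1}$ and $h_2+e^{h_2}=t+1$. So $h_1-h_2\to1$, and
$$\frac{d\hat y_t}{dt}=\frac1{t+1+e^{-1}-h_1}-\frac1{t+2-h_2}\sim\frac{2-e^{-1}}{t^2}.$$
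Two neurons thus reproduce exactly the step response of a linear functional with polynomially decaying memory.

### 4.2 Approximation of scale-homogeneous functionals

For $u\in\mathbb R^d$ and Borel $I\subset[0,1]$, set
$$\Lambda_u(\mu)=\log\int e^{u^\top\xi}d\mu,\qquad \pi_u^\mu(I)=e^{-\Lambda_u(\mu)}\int_{I\times Q}e^{u^\top\xi}d\mu.$$
The measure $\pi_u^\mu$ is the attention pattern over positions of a softmax head with query $u$, and $\Lambda_u$ is its log-partition function. Write $\mu\sim\tilde\mu$ if $\pi_u^\mu=\pi_u^{\tilde\mu}$ for all $u$. Define three subspaces of $C(\mathcal M)$:

- $\mathcal L$ consists of the affine functionals $b+\int\rho(r)^\top\xi\,d\mu$ with $\rho\in L^1$;
- $\mathcal C$ is the linear span of the $\Lambda_u$;
- $\mathcal A$ consists of the $F$ with $F(\mu)=F(\tilde\mu)$ whenever $\mu\sim\tilde\mu$.

**Theorem 4.2 (Three regimes)** *For every admissible $\sigma$ and every $F\in C(\mathcal M)$,*
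$$R_\infty(F)=\operatorname{dist}(F,\mathcal V_\lambda),$$
*where $\mathcal V_\lambda$ is given by the following table.*

| Tail | Examples | $\mathcal V_\lambda$ |
|---|---|---|
| heavy, $\lambda=0$ | $\frac12\big(1+z/\sqrt{1+z^2}\big)$ | $\mathcal L$ |
| exponential, $\lambda=1$ | sigmoid, softplus | $\mathcal A+\mathcal C$ |
| light, $\lambda=\infty$ | Gaussian distribution function | constants |

Three S-shaped activations with similar graphs therefore have very different capacities. For example, let $d=1$ and consider the CUSUM change-point statistic
$$\max_{0\le r\le1}\Big|\int_0^rx_{st}\,ds-r\int_0^1x_{st}\,ds\Big|.$$
It belongs to $\mathcal A$, because the expression inside the modulus is $\partial_u\pi_u[0,r]$ at $u=0$. A sigmoid RNN approximates it for all time, and the other two kinds cannot.

The proof is in Appendices A.3 and A.4. For $\lambda=1$, the lower bound views a long-running network as a Lotka–Volterra system in the time variable $\log t$. Equivalent profiles drive the same trajectory of this system, so the outputs differ only by an element of $\mathcal C$. The upper bound uses fast neurons to apply a logarithm to the rates of change of slower ones.

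The other activations named in the source paper do no better than a constant.

**Proposition 4.1** *If $\sigma$ is tanh, hardtanh, ReLU or the identity, then $R_\infty(F)=\frac12(\max F-\min F)$ for every $F\in C(\mathcal M)$.*

The proof is in Appendix A.5.

### 4.3 Approximation of statistical functionals

**Theorem 4.3 (Optimal error at each width)** *Let $\sigma$ be admissible with $\lambda=1$, and let $F\in C(\mathcal M)$ be statistical. For every $m\ge1$,*
$$R_m(F)=\inf\Big\{\Big\|F-b-\sum_{i=1}^m\gamma_i\Lambda_{u_i}\Big\|:\ b,\gamma_i\in\mathbb R,\ u_i\in\mathbb R^d,\ \sum_i\gamma_i=0\Big\}.$$
*The value of $R_m(F)$ is unchanged if $W$ is restricted to negative multiples of the identity.*

Connections between neurons thus give no advantage on these targets. Each $\Lambda_u$ is additive under convolution, so for laws $\nu,\tilde\nu$ on $\frac12Q$,
$$R_\infty(F)\ge\tfrac14\big|F(\nu*\tilde\nu)+F(\delta_0)-F(\nu)-F(\tilde\nu)\big|.\tag{4}$$

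**Corollary 4.1** *Let $\lambda=1$ and $d=1$, and let $\kappa_k(\nu)$ be the $k$-th cumulant, $k\ge1$.*

1. *$R_m(\kappa_k)=0$ if and only if $m\ge k+1$.*
2. *A polynomial $F$ in finitely many moments has $R_\infty(F)=0$ if and only if it is a constant plus a linear combination of cumulants.*
3. *For continuous $\phi$, the running average $\frac1t\int_0^t\phi(x_s)ds$ has $R_\infty=0$ if and only if $\phi$ is affine.*

Three neurons therefore approximate the running variance to any accuracy. For the standard deviation, (4) with $\nu=\tilde\nu$ uniform on $\{\pm\frac12\}$ gives error at least $(1-2^{-1/2})/4$ at every width. The proofs are in Appendix A.6.

These obstructions disappear at the boundary of the stable class.

**Proposition 4.2** *Let $\lambda=1$, and allow $W$ to be any limit of special Hurwitz matrices. Then every $F\in C(\mathcal M)$ can be approximated to any accuracy, uniformly over inputs and over $t\ge1$.*

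The proof is in Appendix A.7.

### 4.4 Perturbation of the weights

The upper bounds in Theorems 4.2 and 4.3 use lower triangular matrices with negative diagonal and equal row sums. Arbitrary small perturbations of such networks are well behaved.

**Theorem 4.4 (Robustness)** *Let $\lambda=1$, and fix a network whose matrix $W$ has this form. There are $C,\delta_0>0$ with the following property. If all parameters are perturbed by at most $\delta\le\delta_0$, then for all inputs and all $t\ge0$ the new output $\tilde y$ satisfies*
$$|\tilde y_t(x)-\hat y_t(x)|\le C\delta\log(2+t),$$
$$\big|[\tilde y_t(x)-\tilde y_t(0)]-[\hat y_t(x)-\hat y_t(0)]\big|\le C\delta.$$
*The logarithm in the first bound cannot be improved.*

The additional error stays below $\epsilon$ until a time of order $e^{\epsilon/(C\delta)}$. Its only growing part is a drift that does not depend on the input. The constants depend on the network, and we do not claim that they are uniform in the width. The proof is in Appendix A.8. It also shows that Theorem 4.2 for $\lambda=1$ holds if $N$ is required to be symmetric.

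## 5 CONCLUSION

A stable recurrent matrix does not by itself make an RNN forget. With a positive activation the network slows down and can process its whole history in a scale-free way. The left tail of the activation determines which scale-homogeneous functionals it can approximate, and among admissible activations only exponential tails give nonlinear ones. Our classification does not cover tails as heavy as $1/|z|$, where $\theta\ge2$, and it does not address training.

## REFERENCES

Anonymous. The effects of nonlinearity on approximation capacity of recurrent neural networks. Manuscript under double-blind review.

G. C. Calafiore, S. Gaubert, and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. *IEEE Trans. Neural Netw. Learn. Syst.*, 31, 2020.

R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

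L. Feng et al. Attention as an RNN. arXiv:2405.13956, 2024.

T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. arXiv:2408.01367, 2024.

B. S. Goh. Global stability in many-species systems. *American Naturalist*, 111, 1977.

A. Gu, T. Dao, S. Ermon, A. Rudra, and C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. *NeurIPS*, 2020.

Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. *ICLR*, 2021.

Z. Li, J. Han, W. E, and Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. *JMLR*, 23, 2022.

A. D. Martin and V. J. Mizel. A representation theorem for certain nonlinear functionals. *Arch. Ration. Mech. Anal.*, 15, 1964.

L. Mattner. What are cumulants? *Documenta Mathematica*, 4, 1999.

X. Mu, L. Pomatto, P. Strack, and O. Tamuz. Monotone additive statistics. *Econometrica*, 92, 2024.

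K. H. Shankar and M. W. Howard. Optimally fuzzy temporal memory. *JMLR*, 14, 2013.

Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

Y. Takeuchi and N. Adachi. The existence of globally stable equilibria of ecosystems of the generalized Volterra type. *J. Math. Biol.*, 10, 1980.

S. Wang, Z. Li, and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. *ICLR*, 2024.

J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

## A THEORETICAL RESULTS AND PROOFS

### A.1 Preliminary lemmas

Let $\sigma$ be admissible. In this paragraph and the next, limits are taken as $z\to-\infty$. Since $d\log\sigma'/d\log\sigma\to\theta<2$, we have $\sigma^2/\sigma'\to0$. Also $(\sigma^2/\sigma')'=(2-\theta+o(1))\sigma$. Hence $\Sigma(z)=\int_{-\infty}^z\sigma$ is finite. Defining $\varphi$ by $\varphi(\Sigma(z))=\sigma'(z)$, we obtain
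$$\sigma^2\sim(2-\theta)\,\Sigma\,\varphi(\Sigma),\qquad \frac{d\log\varphi}{d\log\Sigma}=\frac{\sigma\sigma''}{(\sigma')^2}\cdot\frac{\sigma'\Sigma}{\sigma^2}\to\frac\theta{2-\theta}>0.\tag{5}$$
In particular, near $0$ the function $\varphi$ is increasing, and $\varphi(Ca)\asymp\varphi(a)$ for each fixed $C>0$.

If $\lambda=0$, then $\sigma''/\sigma'\to0$. If $\lambda=1$, then $\sigma(z+a)/\sigma(z)\to e^a$. So, locally uniformly in $a$,
$$\frac{\sigma(z+a)-\sigma(z)}{\sigma'(z)}\to\begin{cases}a,&\lambda=0,\\ e^a-1,&\lambda=1.\end{cases}\tag{6}$$

**Lemma A.1** *Let $W$ be special Hurwitz. Let $\dot z=Wf(z)$, where $f(z)=(f_i(z_i))_i$ is continuous and $\eta\sigma\le f_i\le\sigma$ for some $\eta>0$. Put $\bar z=\max_iz_i$.*

1. *For $t\ge s$, $\Sigma(\bar z_t)\le C\,\Sigma(\bar z_s)$, where $C$ depends only on $W$ and $\eta$.*
2. *As $t\to\infty$, $\bar z_t\to-\infty$ and $\max_i\sigma'(z_{i,t})=O(1/t)$.*

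*Proof.* Let $V=\sum_iD_i^{-1}\int_{-\infty}^{z_i}f_i$. Then $V\asymp\Sigma(\bar z)$ and
$$\dot V=f^\top Nf\le-\alpha\eta^2\sigma(\bar z)^2.$$
This gives the first claim. It also gives $V\to0$, since a positive lower bound on $V$ would bound $\bar z$ below and keep $\dot V$ below a negative constant. Thus $\bar z\to-\infty$.

By (5), for large $t$ we have $\dot V\le-c_1V\varphi(V)$ with $c_1>0$. Hence
$$\frac d{dt}\frac1{\varphi(V)}=\frac{V\varphi'(V)}{\varphi(V)}\cdot\frac{-\dot V}{V\varphi(V)}\ge c_2>0.$$
For large $t$ it follows that $\sigma'(z_i)\le\sigma'(\bar z)\asymp\varphi(V)=O(1/t)$. □

**Lemma A.2** *Let $W$ be special Hurwitz. Suppose $p(\tau)>0$ solves*
$$dp_i/d\tau=p_i\big(1+(Wp)_i+e_i(\tau)\big)$$
*on a half-line, with $e(\tau)\to0$. Then $p(\tau)\to p^*$. If $e=0$, every positive initial value gives a positive solution for all forward time.*

*Proof.* Let
$$G(p)=\sum_iD_i^{-1}\big(p_i-p_i^*-p_i^*\log(p_i/p_i^*)\big),$$
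omitting the logarithmic term when $p_i^*=0$. Then $G\ge0$, its sublevel sets are bounded, and $G(p)\to0$ if and only if $p\to p^*$. By (3), $(p_i-p_i^*)(\mathbf 1+Wp^*)_i\le0$. Therefore
$$dG/d\tau\le-\alpha|p-p^*|^2+C|e|\,|p-p^*|.$$
For each $\eta>0$ and all large $\tau$, the right side is below a negative constant on $\{G\ge\eta\}$. So $G\to0$. If $e=0$, then $G$ is nonincreasing, which gives global existence. □

Define the *clock* by $\dot g=\sigma(-g)$ and $g_0=0$. Then $g_t\to\infty$ and $\frac d{dt}\big(1/\sigma'(-g)\big)\to\theta$, so
$$t\,\sigma'(-g_t)\to1/\theta.\tag{7}$$

**Lemma A.3** *Fix $\beta,B>0$ and positive weights $\omega_1,\dots,\omega_J$ with sum $1$. For measurable signals with $|a^j_t|\le B$, let*
$$\dot\Delta=\sum_j\omega_j\,\sigma(-g-\beta\Delta+a^j)-\sigma(-g),\qquad\Delta_0=0.$$
*Then $|\beta\Delta|\le B$. Moreover, as $t\to\infty$, uniformly over the signals,*
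$$\beta\Delta_t=o(1)+\begin{cases}\displaystyle\int_0^1\tfrac\beta\theta\, r^{\beta/\theta-1}\sum_j\omega_ja^j_{rt}\,dr,&\lambda=0,\\[2mm] \displaystyle\log\int_0^1\beta r^{\beta-1}\sum_j\omega_je^{a^j_{rt}}\,dr,&\lambda=1.\end{cases}$$

*Proof.* Since $\sigma$ is increasing, $\Delta\dot\Delta<0$ whenever $|\beta\Delta|>B$. This gives the bound.

If $\lambda=0$, put $E=\beta\Delta$ and $q=\sum_j\omega_ja^j$. If $\lambda=1$, put $E=e^{\beta\Delta}$ and $q=\sum_j\omega_je^{a^j}$. In both cases (6) and (7) give, uniformly,
$$t\dot E=(\beta/\theta)(q-E)+o(1).$$
Integrate the derivative of $t^{\beta/\theta}E$ from $1$ to $t$, and divide by $t^{\beta/\theta}$. □

### A.2 Proof of Theorem 4.1

For constant $x$, the vector $z=Wh+Ux$ solves $\dot z=W\sigma(z)$. By Lemma A.1, $\bar z\to-\infty$ and $p=t\sigma(z)=t\dot h$ is bounded. With $\tau=\log t$,
$$dp_i/d\tau=p_i\Big(1+\tfrac{\sigma'}{\sigma}(z_i)\,(Wp)_i\Big).$$
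Lemma A.2 applies with $e_i=\big(\tfrac{\sigma'}\sigma(z_i)-1\big)(Wp)_i\to0$. □

### A.3 Proof of Theorem 4.2: lower bounds

Fix a special Hurwitz network with $\epsilon:=\limsup_t\|\hat F_t-F\|<\infty$. By (2), it suffices to show that $\operatorname{dist}(F,\mathcal V_\lambda)\le\epsilon$.

Let $h^0$ be the zero-input trajectory. A *step profile* is one for which $\nu_r$ is constant on each interval of a finite partition. Let $\mu^{r_0}$ denote $\mu$ with $\nu_r$ replaced by $\delta_0$ for $r\le r_0$. By uniform continuity, $F(\mu^{r_0})\to F(\mu)$ uniformly in $\mu$ as $r_0\to0$.

**Light tails.** Consider the step profiles in which every piece charges every vertex of $Q$, and the first piece is uniform on the vertices. They are dense in $\mathcal M$.

Put $z_i=(Wh)_i+|u_i|_1$. On a piece with law $\nu$, we have $\dot h_i=f_i(z_i)$, where
$$f_i(z)=\int\sigma\big(z-|u_i|_1+u_i^\top\xi\big)\,\nu(d\xi).$$
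The maximum $|u_i|_1$ of $u_i^\top\xi$ is attained at a vertex, so $\eta\sigma\le f_i\le\sigma$ for some $\eta>0$.

Let $[0,r_0]$ lie in the first piece. Apply part 2 of Lemma A.1 up to time $r_0t$, and part 1 on each of the finitely many pieces after that. With (5), this gives $\bar z_s\to-\infty$ and $\sigma'(\bar z_s)=O(1/t)$, uniformly for $s\in[r_0t,t]$. Since $\lambda=\infty$, we get $\sigma(\bar z_s)=o(1/t)$, and hence $h_t-h_{r_0t}\to0$.

Any two such profiles produce the same $h_{r_0t}$ when $r_0$ is small. So their values of $F$ differ by at most $2\epsilon$. By density, $F$ is within $\epsilon$ of a constant.

**Heavy tails.** Drive the network on $[0,t]$ by $\mu^{r_0}$, and put $k(r)=h_{rt}-h^0_{rt}$. By Lemma A.1, all coordinates of $Wh^0_s$ tend to $-\infty$. The same lemma shows that $K_t(r)=t\,\mathrm{diag}\,\sigma'(Wh^0_{rt})$ is bounded on $[r_0,1]$, uniformly for large $t$. While $k$ stays in a fixed bounded set, (6) gives
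$$k'(r)=K_t(r)\Big(Wk+U\!\int\xi\,\nu_r(d\xi)+o(1)\Big),\qquad k(r_0)=0.$$
Without the $o(1)$ term the equation is linear, and its solution is bounded uniformly in $t$ and $\mu$. By Gronwall's inequality, $k$ stays within $o(1)$ of that solution.

Thus $\hat F_t(\mu^{r_0})=L_t(\mu)+o(1)$ uniformly in $\mu$, for some $L_t\in\mathcal L$. Letting $t\to\infty$ and then $r_0\to0$ gives $\operatorname{dist}(F,\mathcal L)\le\epsilon$.

**Exponential tails.** Let $S=\{i:p_i^*>0\}$, and define
$$\gamma^\top=-c_S^\top W_{SS}^{-1},\qquad\Gamma=\sum_{i\in S}\gamma_i\Lambda_{u_i}.$$
We first prove that
$$|(F-\Gamma)(\mu)-(F-\Gamma)(\tilde\mu)|\le2\epsilon\qquad\text{whenever }\mu\sim\tilde\mu.\tag{8}$$

*Step 1: reduction to step profiles.* Averaging $\nu_r$ over the intervals of a partition preserves $\Lambda_u$ and replaces the density of $\pi_u$ by its averages. It therefore preserves equivalence. The averaged profiles converge to the original ones as the mesh tends to zero. So we may assume that $\mu$ and $\tilde\mu$ are step profiles on a common partition, with first interval $[0,r_1]$.

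Put $M_i(r)=\int e^{u_i^\top\xi}\nu_r(d\xi)$, and define $\tilde M_i$ in the same way. Equivalence gives
$$M_i(r)/\tilde M_i(r)=\exp\big(\Lambda_{u_i}(\mu)-\Lambda_{u_i}(\tilde\mu)\big)\quad\text{for all }r.\tag{9}$$

*Step 2: the limit $t\to\infty$.* Fix $0<r_0<r_1$. Drive the network by $\mu^{r_0}$, and put $k(r)=h_{rt}-h^0_{r_0t}$. By Lemma A.1 and Theorem 4.1, the vector $w=Wh^0_{r_0t}$ satisfies $w_i\to-\infty$ and $t\sigma(w_i)\to p_i^*/r_0$. The equation for $k$ is
$$k_i'=t\int\sigma\big(w_i+(Wk)_i+u_i^\top\xi\big)\,\nu_r(d\xi).$$
Its right side converges, uniformly in $r$ and locally uniformly in $k$, to that of
$$k_i'=r_0^{-1}p_i^*M_i(r)\,e^{(Wk)_i},\qquad k(r_0)=0.\tag{10}$$

In (10), $k_i=0$ for $i\notin S$. For $i\in S$, set
$$p_i(r)=r\,k_i'(r)=(r/r_0)\,p_i^*M_i(r)\,e^{(W_{SS}k_S)_i}.\tag{11}$$
On each piece,
$$dp_i/d\log r=p_i\big(1+(W_{SS}p)_i\big).$$
At a breakpoint, $p_i$ is multiplied by $M_i(r^+)/M_i(r^-)$. The matrix $W_{SS}$ is special Hurwitz, and $p_S^*$ solves (3) for it. By Lemma A.2, the solution of (10) exists on all of $[r_0,1]$. By continuous dependence, the true $k$ converges to it.

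The same holds for $\tilde\mu^{r_0}$, with the same state at time $r_0t$. Solving (11) for $k_S$ and subtracting gives
$$\lim_{t\to\infty}\big[\hat F_t(\mu^{r_0})-\hat F_t(\tilde\mu^{r_0})\big]=\sum_{i\in S}\gamma_i\Big(\log\frac{M_i(1)}{\tilde M_i(1)}-\log\frac{p_i(1)}{\tilde p_i(1)}\Big).\tag{12}$$

*Step 3: the limit $r_0\to0$.* The initial values $p_i(r_0)=p_i^*M_i(r_0)$ do not depend on $r_0$, while the logarithmic length of $[r_0,r_1]$ tends to infinity. By Lemma A.2, both $p(r_1^-)$ and $\tilde p(r_1^-)$ tend to $p_S^*>0$.

From then on they obey the same equation and, by (9), the same jump rules. So $p(1)$ and $\tilde p(1)$ have the same positive limit. By (9), the right side of (12) tends to $\Gamma(\mu)-\Gamma(\tilde\mu)$. The left side is within $2\epsilon$ of $F(\mu^{r_0})-F(\tilde\mu^{r_0})$. This proves (8).

*Step 4: an approximant in $\mathcal A$.* The map $\Pi(\mu)=(\pi_u^\mu)_{u\in\mathbb Q^d}$ is continuous onto a compact metrizable space $Y$, and its fibres are the equivalence classes. By (8), on the fibre over $y$ the function $F-\Gamma$ is within $\epsilon$ of some number $a_y$.

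Fix $\eta>0$. By compactness, $y$ has a neighbourhood $O_y$ such that $|F-\Gamma-a_y|<\epsilon+\eta$ on $\Pi^{-1}(O_y)$. Take a finite partition of unity $(\psi_j)$ subordinate to sets $O_{y_j}$. Then $\sum_ja_{y_j}\psi_j\circ\Pi$ belongs to $\mathcal A$ and is within $\epsilon+\eta$ of $F-\Gamma$. □

### A.4 Proof of Theorem 4.2: upper bounds

The readout bias supplies the constants, which settles $\lambda=\infty$.

Call a network a *cascade* if $W$ is lower triangular with negative diagonal, $W\mathbf 1=-\mathbf 1$, $c^\top\mathbf 1=0$ and $b=0$. Let $\mathcal W$ be the set of $A\in C(\mathcal M)$ for which cascades make $\limsup_t\|\hat F_t-A\|$ arbitrarily small. Direct sums show that $\mathcal W$ is a linear subspace, and it is closed. By (2), it suffices to prove that $\mathcal V_\lambda\subset\mathcal W+\mathbb R$.

Given a cascade with output $\hat y$, append a clock neuron $g$ and a neuron
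$$\dot k=\sigma\big(-g-\beta(k-g)+\hat y+u^\top x\big),\tag{13}$$
and read out $\beta(k-g)$. The result is again a cascade. If $\hat y$ approximates some $A\in\mathcal W$, it is bounded uniformly in time and input. Lemma A.3 then applies to $\Delta=k-g$, with $J=1$ and $a=\hat y+u^\top x$.

**Heavy tails.** Take $\hat y=0$ and $\beta=n\theta$. Then $\mathcal W$ contains $\int r^{n-1}u^\top\xi\,d\mu$ for every $n\ge1$. Polynomials are dense in $L^1[0,1]$, so $\mathcal L\subset\mathcal W+\mathbb R$.

**Exponential tails.** Taking $\hat y=0$ and $\beta=1$ gives $\Lambda_u\in\mathcal W$. It remains to obtain $\mathcal A$.

*Step 1: two operations on $\mathcal W$.* Let $\mu|_r$ be the profile $ds\,\nu_{rs}$. It is jointly continuous in $(r,\mu)\in(0,1]\times\mathcal M$, and $\mu_{rt}[x]=\mu_t[x]|_r$. Define
$$T_\beta A(\mu)=\log\int_0^1\beta r^{\beta-1}e^{A(\mu|_r)}dr,\qquad P_\beta A(\mu)=\int_0^1\beta r^{\beta-1}A(\mu|_r)\,dr.$$
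If $\hat y$ approximates $A$ with asymptotic error $\epsilon$, then by Lemma A.3 the network (13) with $u=0$ approximates $T_\beta A$ with asymptotic error at most $\epsilon$. Hence $T_\beta\mathcal W\subset\mathcal W$. Since $\eta^{-1}T_\beta(\eta A)\to P_\beta A$ uniformly as $\eta\to0$, we also have $P_\beta\mathcal W\subset\mathcal W$.

*Step 2: logarithms.* Let $\mathcal Z\subset\mathcal W$ be the span of the functionals $Z_{u,\beta}=\Lambda_u-P_\beta\Lambda_u$. Every $Z\in\mathcal Z$ has a primitive $B\in\mathcal W$, in the sense that
$$r\,\partial_rB(\mu|_r)=Z(\mu|_r).$$
For $Z_{u,\beta}$, take $B=\beta^{-1}P_\beta\Lambda_u$ and differentiate $B(\mu|_r)=r^{-\beta}\int_0^rs^{\beta-1}\Lambda_u(\mu|_s)ds$. The general case follows by linearity.

The substitution $r=e^{-s/n}$ now gives
$$T_n(nB)(\mu)-nB(\mu)=\log\int_0^\infty\exp\Big(-\int_0^s\big[1+Z(\mu|_{e^{-v/n}})\big]dv\Big)ds.$$
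Suppose $\|Z\|<1$. The integrand is at most $e^{-(1-\|Z\|)s}$. It converges to $e^{-(1+Z(\mu))s}$, uniformly in $\mu$ and locally uniformly in $s$. So the right side converges uniformly to $-\log(1+Z(\mu))$, and $\log(1+Z)\in\mathcal W$.

*Step 3: the algebra.* Let $Z\in\mathcal Z$, and expand $\log(1+\eta Z)\in\mathcal W$ in powers of $\eta$. Subtracting lower terms, dividing by $\eta^k$ and letting $\eta\to0$ shows inductively that $Z^k\in\mathcal W$ for all $k\ge1$. By polarization, the closed space $\mathcal W+\mathbb R$ contains the unital algebra generated by $\mathcal Z$.

Since $\Lambda_u(\mu|_r)-\Lambda_u(\mu)=\log(\pi_u^\mu[0,r]/r)$, we have
$$Z_{u,\beta}(\mu)=-\int_0^1\beta r^{\beta-1}\log\big(\pi_u^\mu[0,r]/r\big)\,dr.$$
The logarithm is bounded and continuous on $(0,1]$. So the values for $\beta=1,2,\dots$ determine it, and hence determine $\pi_u^\mu$. Thus $\mathcal Z\subset\mathcal A$, and $\mathcal Z$ separates the equivalence classes. The Stone–Weierstrass theorem on $Y=\Pi(\mathcal M)$ gives $\mathcal A\subset\mathcal W+\mathbb R$. □

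### A.5 Proof of Proposition 4.1

A constant output achieves the stated error, so only the lower bound is needed.

For ReLU, repeat the light-tail argument of Appendix A.3. The function $V$ of Lemma A.1 now satisfies $V\asymp\sigma(\bar z)^2$, so it decays exponentially on each piece. Again $h_t-h_{r_0t}\to0$, and the conclusion follows.

For the other three activations, take a step profile whose last piece is $\delta_0$. On each piece, $w=Wh$ solves $\dot w=Wf(w)$, where $f_i(z)=\int\sigma(z+u_i^\top\xi)\nu(d\xi)$. The function $V=\sum_iD_i^{-1}\int_0^{w_i}f_i$ tends to infinity with $|w|$, and $\dot V\le-\alpha|f|^2$. So $w$ is bounded independently of $t$.

On the last piece $f=\sigma$ vanishes only at $0$, so $w$ tends to $0$ uniformly from bounded sets. Hence $\hat F_t(\mu)\to b$ on a dense set of profiles, and the error is at least $\|F-b\|$. □

### A.6 Proofs of Theorem 4.3 and Corollary 4.1

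*Proof of Theorem 4.3.* For the upper bound, take $W=-I$ and $c=\gamma$. Lemma A.3 with $\beta=1$ gives $h_i-g=\Lambda_{u_i}(\mu_t[x])+o(1)$, uniformly in $x$. Since $\sum_i\gamma_i=0$, the function $g$ cancels in the output and no clock neuron is needed. Now apply (2).

For the lower bound, take a network of width at most $m$ with finite asymptotic error $\epsilon$. All profiles $dr\,\nu(d\xi)$ with $\nu$ independent of $r$ are equivalent. By (8), $F-\Gamma$ is therefore within $\epsilon$ of a constant. The sum $\Gamma$ has $|S|\le m$ terms.

Since $W_{SS}p_S^*=-\mathbf 1$, we have $\sum_i\gamma_i=c^\top p^*$. Under zero input, Theorem 4.1 gives $\hat y_t/\log t\to c^\top p^*$, while $\hat y_t$ is bounded. Hence $\sum_i\gamma_i=0$. □

*Proof of Corollary 4.1.* (1) The derivative $\partial_u^{k+1}\Lambda_u(\nu)$ is a cumulant of a tilted law on $[-1,1]$, so it is bounded uniformly in $u$ and $\nu$. Hence
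$$\eta^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\Lambda_{j\eta}\to\kappa_k$$
uniformly as $\eta\to0$. The $k+1$ coefficients sum to zero, so $R_{k+1}(\kappa_k)=0$.

Conversely, suppose $R_m(\kappa_k)=0$, and restrict to the laws $(1-q)\delta_0+q\delta_1$. There $\kappa_k$ is a polynomial in $q$ of degree $k$, because $\kappa_1=q$ and $\kappa_{k+1}=q(1-q)\kappa_k'$. An approximant from Theorem 4.3 has the form $b+\sum_i\gamma_i\log(1+a_iq)$, with $a_i=e^{u_i}-1$. Its derivative is $A/B$, where $B=\prod_i(1+a_iq)$ and $\deg A\le m-1$. The coefficient of $q^{m-1}$ in $A$ is $(\prod_ia_i)\sum_i\gamma_i=0$, so $\deg A\le m-2$.

Take a sequence of approximants converging to $\kappa_k$. Rescale each pair $(A_n,B_n)$ so that $B_n$ has unit coefficient norm, and pass to a subsequence with $B_n\to B_\infty\ne0$. Then $A_n\to B_\infty\kappa_k'$ in distributions on $(0,1)$. Polynomials of degree at most $m-2$ form a closed subspace, so $k-1\le m-2$.

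(2) Sufficiency follows from (1). For necessity, write $F=P(\kappa_1,\dots,\kappa_n)$ with $P$ a polynomial. The moment vectors of laws on $[-\frac12,\frac12]$ have nonempty interior, and so do their cumulant vectors. By (4), the identity $P(a+\tilde a)+P(0)=P(a)+P(\tilde a)$ holds on an open set. It therefore holds everywhere, and $P$ is affine.

(3) Since $\Lambda_u(\delta_a)=ua$, the function $\phi$ must be a uniform limit of affine functions. The converse is part (1) with $k=1$. □

### A.7 Proof of Proposition 4.2

Let $\mathcal W'$ be the closed linear space of targets approximable with the larger class of matrices. Identity (2) still applies.

Take $A_1,\dots,A_J\in\mathcal W$, approximated by cascades with outputs $\hat y^j$, and positive weights $\omega_j$ with sum $1$. Append a clock and $J$ neurons
$$\dot k_j=\sigma(-g-\beta\Delta+\hat y^j),\qquad\Delta=\sum_j\omega_jk_j-g.$$
The new diagonal block is $-\beta\mathbf 1\omega^\top$. For $\eta>0$,
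$$-\beta\mathbf 1\omega^\top-\eta I=\mathrm{diag}(\omega)^{-1}\big(-\beta\omega\omega^\top-\eta\,\mathrm{diag}(\omega)\big)$$
is special Hurwitz. So the whole block triangular matrix is a limit of special Hurwitz matrices.

By Lemma A.3, $\mathcal W'$ contains $\log\int_0^1\beta r^{\beta-1}\sum_j\omega_je^{A_j(\mu|_r)}dr$. Letting $\beta\to\infty$ shows that it contains $\log\sum_j\omega_je^{A_j}$. Now replace $A_j$ by $nA_j$, take $\omega_j\propto e^{nb_j}$, divide by $n$ and adjust the readout bias. In the limit $n\to\infty$ we obtain $\max_j(A_j+b_j)\in\mathcal W'$.

Differences of such maxima form a vector lattice containing the constants. It contains $\mathcal W+\mathbb R\supset\mathcal A+\mathcal C$, and so it separates profiles, because
$$\int\phi(r)e^{u^\top\xi}d\mu=e^{\Lambda_u(\mu)}\int\phi\,d\pi_u^\mu$$
for every continuous $\phi$. The lattice form of the Stone–Weierstrass theorem gives $\mathcal W'=C(\mathcal M)$. □

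### A.8 Proof of Theorem 4.4

After rescaling time, we may assume $W\mathbf 1=-\mathbf 1$. Put $\Delta=h-g\mathbf 1$. Then
$$\dot\Delta_i=\sigma\Big(-g+W_{ii}\Delta_i+\sum_{j<i}W_{ij}\Delta_j+u_i^\top x\Big)-\sigma(-g).$$
By Lemma A.3 and induction on $i$, $\Delta$ is bounded uniformly in time and input.

Let $e=\tilde W\tilde h-Wh$, so that $e_0=0$. Assume $\delta\le1$, and work up to the first time at which $|e|_\infty=1$. Until then, all arguments of $\sigma$ in both networks lie within a fixed distance $B$ of $-g_t$. The ratio $\sigma'/\sigma$ is bounded above and below by positive constants on $(-\infty,B]$. So on this range both $\sigma$ and $\sigma'$ are comparable to $\sigma(-g_t)=\dot g_t$. The mean value theorem gives
$$\dot e=\dot g\,\big(W\,\mathrm{diag}(a_t)\,e+O(\delta)\big),\qquad C^{-1}\le a_{i,t}\le C.$$
Because $W$ is lower triangular with $W_{ii}<0$,
$$\sup|e_i|\le C\Big(\delta+\sum_{j<i}\sup|e_j|\Big).$$
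By induction, $|e|_\infty\le C\delta$. For small $\delta$ this is less than $1$, so the bound holds for all time.

Now $\tilde h=\tilde W^{-1}\big(W(g\mathbf 1+\Delta)+e\big)$. Therefore
$$\tilde y_t(x)-\hat y_t(x)=\chi g_t+O(\delta),\qquad\chi=(\tilde c^\top\tilde W^{-1}W-c^\top)\mathbf 1=O(\delta).\tag{14}$$
The term $\chi g_t$ does not depend on $x$, and $g_t\sim\log t$ by (7). Both bounds follow. Perturbing one coordinate of $c$ by $\delta$ gives $\chi=\delta$, so the logarithm is necessary. □

**Remark A.1 (Symmetric $N$)** Given a cascade, keep its lower triangle and set $\tilde W_{ij}=\eta^{j-i}W_{ji}$ for $i<j$. Then $\mathrm{diag}(\eta^i)\tilde W$ is symmetric. It is congruent to a matrix that tends to the diagonal of $W$ as $\eta\to0$, so it is negative definite for small $\eta$. By (14), one uncoupled clock neuron with readout $-\chi$ reduces the change in output to $O(\eta)$ for all time. Hence Theorem 4.2 for $\lambda=1$ also holds with $N$ symmetric.
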